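\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\bbR{\mathbb{R}}
\def\mathA{\mathcal{A}}
\def\mathH{\mathcal{H}}
\def\mathY{\mathcal{Y}}
\allowdisplaybreaks[1]

\begin{document}

\begin{center}
{\Large\bf Nearly parametric estimation in the semiparametric transformation model without regularity conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
\begin{abstract}
\noindent
We study the linear transformation model $H(Y)=X^T\beta+\epsilon$ when the increasing function $H$ and the error distribution are both unknown. The available root $n$ theory for its nonparametric components needs smooth errors, a smoothly distributed index and a fixed dimension, while methods that use only monotonicity give cube root rates. We show that, up to logarithms, the parametric rate needs no regularity conditions. A rank-based estimator with no tuning parameter recovers the conditional distribution function of $Y$, and the probabilities of pairwise comparisons, with squared error at most $Cp(\log n)^4/n$, where $C$ is universal. This holds for every fixed or random design in $\bbR^p$, every $H$ and every error distribution. For every fixed design of rank $p$, the minimax risk is at least $p/(8\pi n)$ even if $H$ is known and the errors are standard normal. The upper bound is a case of an oracle inequality for arbitrary independent responses, and it rests on a deterministic stability theorem for the model. We also show that about $\sqrt n$ response categories are necessary and sufficient for the rate to survive rounding.
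\end{abstract}
\hrule

\section{Introduction}

Let $Y_1,\ldots,Y_n$ be responses observed at covariate vectors $x_1,\ldots,x_n\in\bbR^p$. The linear transformation model states that
\begin{equation}\label{model}
H(Y_i)=x_i^T\beta+\epsilon_i ,
\end{equation}
where $H$ is strictly increasing and the $\epsilon_i$ are independent and identically distributed (i.i.d.) with law $Q$ and cumulative distribution function (c.d.f.) $F_Q$. All of $\beta$, $H$ and $Q$ are unknown. The covariates are either fixed, or i.i.d.\ and independent of the errors. Our targets are the conditional c.d.f.\ and the pairwise comparison probabilities,
\[
G(y|x)=F_Q\{H(y)-x^T\beta\},\qquad P(Y_2\le Y_1|x_1,x_2)=F\{(x_1-x_2)^T\beta\},
\]
where $F$ is the c.d.f.\ of $\epsilon_2-\epsilon_1$. These are the quantities used for prediction, and they are well defined even when $(\beta,H,Q)$ is not identifiable.

Model (\ref{model}) contains the models of Box and Cox (1964) and Cox (1972), the proportional odds model and the accelerated failure time model. Each of these specifies $H$ or $Q$ up to finitely many parameters. A basic question is how much accuracy is lost by specifying neither.

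The literature offers two kinds of answer. Under smoothness conditions, the nonparametric components can be estimated at the rate $n^{-1/2}$ (Horowitz 1996; Ye and Duan 1997; Chen 2002). Alternatively, one can use only the fact that $G(y|x)$ is monotone in $x^T\beta$; this leads to isotonic regression and the rate $n^{-1/3}$ (Balabdaoui et al.\ 2019, 2024). Yu et al.\ (2021) found a surprising link between the two. Their estimator of $F$ is an isotonic regression with no tuning parameter, yet it is pointwise root $n$ consistent. Their proof again uses smoothness, and we shall see that their estimator falls back to the cube root rate for a covariate with an atom. This raises the question of whether the parametric rate belongs to the model itself or to the regularity conditions.

We show that, up to logarithms, it belongs to the model. For every $n\ge2$ and every design matrix of rank $p\ge1$,
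\begin{equation}\label{headline}
\frac{p}{8\pi n}\ \le\ \inf_{\widehat G}\ \sup_{\beta,H,Q}\ E\sup_{y\in\bbR}\frac1n\sum_{i=1}^n\{\widehat G(y|x_i)-G(y|x_i)\}^2\ \le\ C\,\frac{p(\log n)^4}{n},
\end{equation}
with $C$ universal. The errors may be discrete, singular or heavy-tailed, $H$ may be discontinuous, and nothing is assumed about the size or spacing of the covariates. The lower bound already holds in the normal linear model with known variance, so not knowing $H$ and $Q$ costs at most a logarithmic factor. The upper bound is attained by a rank-based estimator with no tuning parameter. It extends to random designs, pairwise probabilities and misspecified models. To our knowledge, no rate faster than $n^{-1/3}$ (squared error $n^{-2/3}$) was known in this generality, even for $p=1$.

Without smoothness there is no expansion around the true parameter, and we use a geometric argument instead. Any two fits to the same data are linked by an increasing map between their transformed responses. A supporting line of this map turns residual inequalities for one fit into residual inequalities for the other. Applying this at all scales shows that any two fits with plausible residuals make nearly the same predictions.

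Section \ref{sec-exist} reviews the closest earlier work, and Section \ref{sec-method} defines the estimator. Section \ref{sec-theory} states the results, and Section \ref{sec-disc} discusses what remains open. All proofs are in the Appendix. Throughout, $n\ge2$ and $p\ge1$, and $C$ and $c_0$ denote positive universal constants whose values may change.

\section{Existing Methods}\label{sec-exist}

\subsection{Smoothing and rank estimators}

The maximum rank correlation estimator of $\beta$ (Han 1987) is root $n$ consistent under differentiability conditions (Sherman 1993); Fan et al.\ (2020) obtained the rate $\sqrt{p/n}$ for such estimators in growing dimension. Horowitz (1996) and Ye and Duan (1997) constructed root $n$ consistent smoothing estimators of $H$ and $F_Q$, and Chen (2002) gave a rank estimator of $H$ that needs no bandwidth. Chiappori et al.\ (2015) and Colling and Van Keilegom (2019) allowed a nonparametric regression function. The results for $H$ and $F_Q$ are asymptotic, keep $p$ fixed, and require a continuous covariate and smooth densities. More recently, Hoff and Basu (2026) studied rank-based prediction with an arbitrary monotone transformation and normal errors.

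\subsection{Isotonic estimators}

Model (\ref{model}) is a distributional single index model. In that larger model, Balabdaoui et al.\ (2024) proved the rate $n^{-1/3}$ for $G$, building on Balabdaoui et al.\ (2019). Their estimator fits a separate monotone function for each $y$, so it does not use the fact that under (\ref{model}) these functions are translates of each other.

Yu et al.\ (2021) estimate $F$, for given $\beta$, by the isotonic regression $\widehat F^{\rm iso}_\beta$ of $I(Y_i>Y_j)$ on $(X_i-X_j)^T\beta$. With the subscript $0$ marking true values and $P_X$ the law of the covariates, their loss is
\[
D(\beta,F;\beta_0,F_0)=\Big[\iint\big\{F((x_1-x_2)^T\beta)-F_0((x_1-x_2)^T\beta_0)\big\}^2dP_X(x_1)\,dP_X(x_2)\Big]^{1/2}.
\]
They proved $D=O_p(n^{-1/3})$ for their maximum pairwise rank likelihood estimator. Under further conditions, they proved pointwise root $n$ normality of $\widehat F^{\rm iso}_\beta$, with $\beta$ fixed or estimated from a score equation. Their conditions exclude atoms in the law of the index, and the next example shows that this restriction matters.

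\begin{proposition}\label{prop-iso}
Let $p=1$, $\beta_0=1$, $H_0(y)=y$ and $\epsilon\sim N(0,1)$. Let $X$ equal $0$ with probability $1/2$ and be uniform on $[2,3]$ otherwise. Then $D(1,\widehat F^{\rm iso}_1;1,F_0)$ is not $o_p(n^{-1/3})$.
\end{proposition}

\section{Proposed Estimation Method}\label{sec-method}

Let $\Theta$ be the set of triples $\theta=(\beta,H,Q)$ in which $\beta\in\bbR^p$, $Q$ is a probability measure on $\bbR$, and $H$ is a real, strictly increasing function on a Borel set $\mathY_H$ that contains the responses. For $y\in\bbR$, put
\[
L_H(y)=\bigcup_{s\in\mathY_H,\ s\le y}(-\infty,H(s)],\qquad G_\theta(y|x)=Q\{L_H(y)-x^T\beta\}.
\]
Thus $H(Y_i)\in L_H(y)$ if and only if $Y_i\le y$, and $G_\theta(y|x)=F_Q\{H(y)-x^T\beta\}$ for $y\in\mathY_H$.

We compare observed and expected counts in a family of subsamples. For $b\in\bbR^p$, list the labels $1,\ldots,n$ in increasing order of $x_i^Tb$, breaking ties by label. Call an initial or final segment of such a list, possibly empty or full, a \emph{half-set}, and let $\mathH$ be the family of all half-sets. Each half-set is cut out of the points $(x_i,i)\in\bbR^{p+1}$ by an affine half-space, so $|\mathH|\le(n+1)^{p+2}$ by Sauer's lemma. Let $\mathA$ consist of the sets $A_1\cup A_2$ in which each $A_l$ is an intersection of at most five half-sets. Then
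\begin{equation}\label{size}
\log|\mathA|\le10(p+2)\log(n+1).
\end{equation}

For $A\in\mathA$ and intervals $K_1,K_2\subset\bbR$ of any type, define
\begin{align*}
N_\theta(A,K_1,K_2)&=\#\{i\in A:\ H(Y_i)\in K_1,\ H(Y_i)-x_i^T\beta\in K_2\},\\
M_\theta(A,K_1,K_2)&=\sum_{i\in A}Q\{(K_1-x_i^T\beta)\cap K_2\}.
\end{align*}
If $\theta$ is the true parameter, $M_\theta$ is the mean of $N_\theta$. For a vector $w\in\bbR^n$, write $w(A)=\sum_{i\in A}w_i$. We call $(r,w)\in[1,\infty)\times[0,\infty)^n$ \emph{admissible} for $\theta$ if
\begin{equation}\label{adm}
|N_\theta-M_\theta|\le r\sqrt{N_\theta}+r^2+w(A)\qquad\mbox{for all }(A,K_1,K_2).
\end{equation}
The scalar $r$ allows for sampling error and the vector $w$ allows for misspecification. The criterion is
\[
\rho(\theta)=\min\big\{(r^2+\|w\|_2^2)^{1/2}:\ (r,w)\mbox{ is admissible for }\theta\big\};
\]
the minimum exists because the admissible set is closed and nonempty. The estimator is any $\widehat\theta=(\widehat\beta,\widehat H,\widehat Q)$ such that
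\begin{equation}\label{est}
\rho(\widehat\theta)\le2\inf_{\theta\in\Theta}\rho(\theta).
\end{equation}
The factor 2 only serves to guarantee existence.

The criterion involves $H$ only through $H(Y_1),\ldots,H(Y_n)$, which can be any numbers ordered like the responses. The optimization therefore depends on the responses only through their ranks. We extend the fitted values to a piecewise linear increasing bijection $\widehat H$ of $\bbR$. We then set $\widehat G=G_{\widehat\theta}$ and let $\widehat F$ be the c.d.f.\ of the difference of two independent draws from $\widehat Q$.

\begin{remark}
Choosing a parameter so that the residuals look independent of the covariates goes back to Manski (1983); see Linton et al.\ (2008) for parametric transformations. Checking residuals over sets of all sizes follows Davies and Kovac (2001), and the passage from a minimum distance fit to an oracle inequality is in the spirit of Yatracos (1985). These ideas control sums of $\widehat G-G$ over simple sets. The new step is Theorem \ref{thm-stab}, which controls sums over all $2^n$ subsets of the sample.
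\end{remark}

\section{Finite-Sample Properties}\label{sec-theory}

\subsection{Stability and an oracle inequality}

Our first theorem involves no probability. It holds for arbitrary $x_i\in\bbR^p$ and $Y_i\in\bbR$.

\begin{theorem}\label{thm-stab}
Let $\theta,\theta'\in\Theta$ and $R^2=\rho^2(\theta)+\rho^2(\theta')$. For every $y\in\bbR$, we have
\begin{itemize}
\item[(a)] $\big|\sum_{i\in B}\{G_\theta(y|x_i)-G_{\theta'}(y|x_i)\}\big|\le100\,R\sqrt{|B|}\,\log_2n$ for every $B\subset\{1,\ldots,n\}$;
\item[(b)] $\sum_{i=1}^n\{G_\theta(y|x_i)-G_{\theta'}(y|x_i)\}^2\le CR^2(\log n)^3$.
\end{itemize}
\end{theorem}

Now let the design be fixed and let $Y_1,\ldots,Y_n$ be independent with arbitrary distributions; model (\ref{model}) is not assumed. For a nonrandom $\theta$ such that $Y_i\in\mathY_H$ almost surely for all $i$, define
\[
d_i(\theta)=\sup_{s\in\bbR}\big|P\{H(Y_i)-x_i^T\beta\le s\}-F_Q(s)\big|,\qquad d_*^2=\inf_\theta\frac1n\sum_{i=1}^nd_i^2(\theta).
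\]
Under model (\ref{model}), $d_*=0$.

\begin{theorem}\label{thm-oracle}
For every $t>0$, with probability at least $1-e^{-t}$, every estimator satisfying (\ref{est}) obeys
\[
\sup_{y\in\bbR}\frac1n\sum_{i=1}^n\{\widehat G(y|x_i)-P(Y_i\le y)\}^2\le C(\log n)^3\Big(d_*^2+\frac{p\log n+t}{n}\Big).
\]
\end{theorem}

Integrating over $t$ gives the upper bound in (\ref{headline}). The supremum over $y$ cannot be moved inside the sum. For instance, if $x_i^T\beta=2i$ and the errors are uniform on $[0,1]$, then $H$ can be changed separately on the range of each $Y_i$, and each range contains only one observation.

\begin{remark}
Under (\ref{model}), Lemma \ref{lem-conc} in the Appendix shows that
\[
\{\theta:\ \rho^2(\theta)\le18\log(8n^4|\mathA|/\alpha)\}
\]
is a confidence set of level at least $1-\alpha$ for every $n$. By Theorem \ref{thm-stab}, the squared distance between the conditional c.d.f.s of any two of its members, measured as in (\ref{headline}), is at most $C(\log n)^3\{p\log n+\log(1/\alpha)\}/n$.
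\end{remark}

\begin{remark}
The proof of Theorem \ref{thm-stab} uses only half-sets whose direction $b$ lies in the span of $\beta$ and $\beta'$. Suppose that we restrict $\beta$ to have at most $s$ nonzero entries, both in (\ref{est}) and in $d_*$, and restrict $b$ to have at most $2s$. Then $\log|\mathA|\le Cs\log(np)$, and Theorem \ref{thm-oracle} holds with $s\log(np)$ in place of $p\log n$.
\end{remark}

\subsection{Random designs and pairwise probabilities}

We next consider the sampling scheme of Yu et al.\ (2021), without any of their regularity conditions.

\begin{theorem}\label{thm-random}
Let $(X_i,Y_i)$ be i.i.d.\ from model (\ref{model}) with parameter $\theta_0$, where $\epsilon_i$ is independent of $X_i$ and $P_X$ is arbitrary. Put
\[
\delta_n^2=\sup_{y\in\bbR}\int\{\widehat G(y|x)-G_{\theta_0}(y|x)\}^2dP_X(x).
\]
\begin{itemize}
\item[(a)] For every $t>0$, $\delta_n^2\le C(\log n)^3(p\log n+t)/n$ with probability at least $1-2e^{-t}$.
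\item[(b)] $D(\widehat\beta,\widehat F;\beta_0,F_0)\le2\delta_n$.
\end{itemize}
\end{theorem}

Hence $D=O_p\{\sqrt{p/n}\,(\log n)^2\}$, uniformly over the whole model. Estimating $\beta_0$ itself requires an identifiability condition. The following one concerns only the covariates, and it holds whenever their density is bounded away from zero on some ball.

\begin{corollary}\label{cor-beta}
In Theorem \ref{thm-random}, let $\|\beta_0\|_2=1$. Suppose that $P_X\ge a\nu$, where $a>0$ and $\nu$ is a probability measure that is spherically symmetric about a point $x_0$, with covariance matrix $\sigma^2I_p$ and $0<\sigma<\infty$. Then
\[
\gamma=\sup_y\ \sigma^{-1}\big|{\rm cov}_\nu\{X^T\beta_0,\,G_{\theta_0}(y|X)\}\big|>0
\qquad\mbox{and}\qquad
\Big\|\frac{\widehat\beta}{\|\widehat\beta\|_2}-\beta_0\Big\|_2\le\frac{2\delta_n}{\gamma\sqrt a}.
\]
If $\widehat\beta=0$, the normalized estimate may be taken to be any unit vector.
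\end{corollary}

\subsection{Rounded responses and lower bounds}

Rounded and ordinal responses correspond to a link that is monotone but not strictly so. Theorem \ref{thm-oracle} covers them with no change to the estimator.

\begin{corollary}\label{cor-ties}
Let the design be fixed and $Y_i=g(x_i^T\beta+\epsilon_i)$, where $g$ is nondecreasing and the $\epsilon_i$ are i.i.d. If $P(Y_i=y)\le\tau$ for all $i$ and $y$, then $d_*\le\tau$.
\end{corollary}

The last theorem gives the lower bound in (\ref{headline}) and shows how much rounding can be tolerated. The risk of an estimator $\widetilde G$ is $E\sup_yn^{-1}\sum_i\{\widetilde G(y|x_i)-P(Y_i\le y)\}^2$.

\begin{theorem}\label{thm-lower}
The following bounds hold for every estimator.
\begin{itemize}
\item[(a)] Let the design matrix have rank $p$, and let $Y_i=x_i^T\beta+\epsilon_i$ with standard normal errors. The supremum of the risk over $\beta$ is at least $p/(8\pi n)$.
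\item[(b)] Let $x_i=i/n$ and $Y_i=\lceil k(x_i+\epsilon_i)\rceil$, where $k\le\sqrt n$ is a positive integer and $n\ge C$. The supremum of the risk over error densities on $[0,1]$ that are bounded by 2 is at least $c_0(nk)^{-2/3}$.
\end{itemize}
\end{theorem}

In the model of (b) there are at most $2k$ categories and $\tau\le2/k$. For $k\ge\sqrt n$ the risk of $\widehat G$ is therefore at most $C(\log n)^4/n$. For $k\le n^{1/2-\eta}$ with $\eta>0$, every estimator loses a power of $n$.

\section{Discussion}\label{sec-disc}

We have determined, up to a logarithmic factor and for every design, the minimax rate for the conditional distribution in the transformation model. For one threshold $y$, the function $G(y|\cdot)$ can be any monotone function of the index. The ranks of the responses nevertheless determine it at nearly the parametric rate, because the functions for different thresholds are translates of each other.

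Several questions remain open. We have no efficient algorithm for (\ref{est}) and our constants are large, so the results describe what is statistically possible and do not yet give a practical procedure. We do not know whether any of the four logarithms in (\ref{headline}) is needed. For rounding coarser than $n^{-1/2}$, the bounds of Corollary \ref{cor-ties} and Theorem \ref{thm-lower}(b) do not match. Finally, our argument examines responses on both sides of the threshold, and an extension to right-censored data seems to need a further idea.

\appendix
\section*{Appendix: Technical Details}

\section{Some Preliminary Results}

The first lemma bounds the criterion at a fixed parameter.

\begin{lemma}\label{lem-conc}
In the setting of Theorem \ref{thm-oracle}, fix $\theta$ and $t>0$, and let $\Lambda=t+\log(8n^4|\mathA|)$. With probability at least $1-e^{-t}$,
\[
\rho^2(\theta)\le18\Lambda+4\sum_{i=1}^nd_i^2(\theta).
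\]
\end{lemma}

\begin{proof}
Write $N=N_\theta(A,K_1,K_2)$. Since $(K_1-x_i^T\beta)\cap K_2$ is an interval, $|EN-M_\theta|\le w(A)$ with $w_i=2d_i(\theta)$. It remains to bound $|N-EN|$.

The measure $\sum_iP\{H(Y_i)\in\cdot\}$ has total mass $n$. Its quantiles divide $\bbR$ into at most $2n-1$ cells, each of which is a single point or an open interval of mass at most 1. At most $2n^2$ intervals are unions of cells, and every $K_1$ lies between two of them whose difference has mass at most 2. We bracket $K_2$ in the same way, using the measure $\sum_iP\{H(Y_i)-x_i^T\beta\in\cdot\}$. This gives a nonrandom family of at most $4n^4|\mathA|$ counts such that every $N$ satisfies $N^-\le N\le N^+$ for two members with $EN^+-EN^-\le4$.

For a sum $S$ of independent indicators, Bernstein's inequality gives
\[
P\{|S-ES|>\sqrt{2\Lambda ES}+\Lambda\}\le2e^{-\Lambda}.
\]
By the union bound, with probability at least $1-e^{-t}$ every count $N$ satisfies
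\[
|N-EN|\le\sqrt{2\Lambda(EN+4)}+\Lambda+4\le\sqrt{2\Lambda EN}+8\Lambda,
\]
where we used $\Lambda\ge1$. Also $\sqrt{2\Lambda EN}\le\sqrt{2\Lambda N}+\Lambda+|N-EN|/2$. Therefore $|N-EN|\le\sqrt{8\Lambda N}+18\Lambda$, and $(\sqrt{18\Lambda},w)$ is admissible.
\end{proof}

The second lemma takes the place of a bound on the error density. For a compact interval $V=[s_-,s_+]$ of length $h>0$, define
\[
\omega(V)=\min\big\{Q([s_-,\,s_++2h]),\ Q([s_--2h,\,s_+])\big\},
\]
and put $\omega(V)=0$ if $h=0$.

\begin{lemma}\label{lem-pack}
If $V_1,\ldots,V_q$ are compact intervals with disjoint interiors, then $\sum_l\sqrt{\omega(V_l)}\le8\sqrt q$.
\end{lemma}

\begin{proof}
Discard the intervals of length zero, and let $\omega_{(l)}$ be the $l$th largest value of $\omega$ among the rest. List the $l$ intervals with the largest values from left to right, and form $\lfloor l/5\rfloor$ groups of five consecutive intervals. If the shortest interval in a group has length $h$, the convex hull of the group has length at least $5h$. The hull therefore extends at least $2h$ beyond that interval on one side, so its $Q$-measure is at least $\omega_{(l)}$. No point lies in more than two hulls, and hence $\lfloor l/5\rfloor\omega_{(l)}\le2$. Together with $\omega_{(l)}\le1$, this gives $\omega_{(l)}\le16/l$. Finally, $\sum_{l\le q}4/\sqrt l\le8\sqrt q$.
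\end{proof}

\section{Proof of Theorem \ref{thm-stab}}

The proof has two parts. Lemma \ref{lem-exch} shows that, on a set of observations with nearby index values, the difference between the two fits is nearly monotone in some linear function of the covariates. We then use this, one scale at a time, to replace the arbitrary set $B$ by a half-set, to which (\ref{adm}) applies directly.

\subsection{Notation}

Take the coordinatewise maximum of the optimal admissible pairs for $\theta$ and $\theta'$. The resulting pair $(r,w)$ is admissible for both, with $1\le r\le R$ and $\|w\|_2\le R$. Fix $y$ and write
\[
u_i=x_i^T\beta,\quad z_i=H(Y_i),\quad e_i=z_i-u_i,\quad L=L_H(y),\quad G_i=Q(L-u_i).
\]
Primes denote the same quantities for $\theta'$. Put $\Delta_i=G_i-G_i'$ and $\Delta(A)=\sum_{i\in A}\Delta_i$.

Since $H$ and $H'$ are strictly increasing, there is a piecewise linear increasing bijection $T$ of $\bbR$ with $T(z_i)=z_i'$ for all $i$. Concerning $L$ and $L'$, we use only that they are lower half-lines with
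\begin{equation}\label{cut}
z_i\in L\iff z_i'\in L'.
\end{equation}
If either of them is $\emptyset$ or $\bbR$, we can replace it by $(-\infty,s]$ and let $s\to-\infty$ or $s\to\infty$. So we assume that both have finite endpoints; each may be open or closed. Let $c$ be the endpoint of $L$. For a nonempty $S\subset\{1,\ldots,n\}$, let $V_S$ be the convex hull of $\{c-u_i:i\in S\}$, and put $\omega_S=\omega(V_S)$.

\subsection{An exchange inequality}

\begin{lemma}\label{lem-exch}
For every nonempty $S$ there is a number $\kappa_S$ with the following property. Put $v_i=u_i'-\kappa_Su_i$. Let $I,J\subset S$ have the same size $k$, and let each be a union of two intersections of at most four half-sets. If $v_i\le v_j$ for all $i\in I$ and $j\in J$, then
\[
\Delta(I)-\Delta(J)\le8r\sqrt{k\omega_S}+28r^2+3w(I)+3w(J).
\]
\end{lemma}

\begin{proof}
Let $V_S=[s_-,s_+]$ have length $h$. If $h=0$, take $\kappa_S=0$. Then $G_i$ is constant on $S$ and $G_i'$ is nonincreasing in $v_i=u_i'$, so $\Delta(I)\le\Delta(J)$.

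Let $h>0$. We may assume that $\omega_S=Q([s_-,s_++2h])$. If not, change the signs of all $u_i,u_i',z_i,z_i'$, reflect $Q$ and $Q'$ about the origin, and replace $L$ and $L'$ by the reflections of their complements. This preserves (\ref{adm}) and (\ref{cut}) and interchanges the two terms in the definition of $\omega_S$. It changes the signs of both $\Delta_i$ and $v_i$, so the conclusion for the reflected problem, with $I$ and $J$ interchanged, is the one we need.

Take a supporting line at $c+h$ to the greatest convex minorant of $T$ on $[c,c+2h]$, and let $\kappa_S$ be its slope. This line lies below $T$ on $[c,c+2h]$. It touches $T$ at points $\xi_-\in[c,c+h]$ and $\xi_+\in[c+h,c+2h]$, which may coincide. Thus
\begin{equation}\label{support}
T(s)\ge T(\xi)+\kappa_S(s-\xi)\qquad\mbox{for }\xi\in\{\xi_-,\xi_+\},\ s\in[c,c+2h].
\end{equation}
Define
\[
\Gamma_j(\xi)=F_Q(\xi-u_j)-F_{Q'}(T(\xi)-u_j'),\qquad \eta(A)=2r\sqrt{k\omega_S}+7r^2+3w(A).
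\]
If $N$ and $M$ satisfy (\ref{adm}), then $\sqrt N\le r+\{M+r^2+w(A)\}^{1/2}\le2r+\sqrt M+\sqrt{w(A)}$. Since $2r\sqrt{w(A)}\le r^2+w(A)$, it follows that
\begin{equation}\label{noise}
2\{r\sqrt N+r^2+w(A)\}\le\eta(A)\qquad\mbox{whenever }M\le k\omega_S.
\end{equation}

\underline{\it Step 1.} We show that, for $\xi\in\{\xi_-,\xi_+\}$ and $A\in\mathA$ with $A\subset J$,
\begin{equation}\label{step1}
\sum_{j\in A}\{\Gamma_j(\xi)-\Delta_j\}\le\eta(A).
\end{equation}
Let $N$ and $M$ be the values of $N_\theta$ and $M_\theta$ at $(A,(-\infty,\xi]\setminus L,\bbR)$. Since $c\le\xi\le c+2h$,
\[
M=\sum_{j\in A}\{F_Q(\xi-u_j)-G_j\}\le k\omega_S .
\]
Put $M^*=\sum_{j\in A}\{F_{Q'}(T(\xi)-u_j')-G_j'\}$, so that the left side of (\ref{step1}) is $M-M^*$.

If $L'\subset(-\infty,T(\xi)]$, then by (\ref{cut}), $N$ and $M^*$ are the values of $N_{\theta'}$ and $M_{\theta'}$ at $(A,(-\infty,T(\xi)]\setminus L',\bbR)$. Otherwise $(-\infty,T(\xi)]\subset L'$, and
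\[
z_j\le\xi\ \Rightarrow\ z_j'\le T(\xi)\ \Rightarrow\ z_j'\in L'\ \Rightarrow\ z_j\in L\ \Rightarrow\ z_j\le\xi .
\]
In this case $N=0$, and the values of $N_{\theta'}$ and $M_{\theta'}$ at $(A,L'\setminus(-\infty,T(\xi)],\bbR)$ are $0$ and $-M^*$. In both cases (\ref{adm}) shows that $M$ and $M^*$ are each within $r\sqrt N+r^2+w(A)$ of $N$. Now (\ref{noise}) gives (\ref{step1}).

\underline{\it Step 2.} Fix $j\in J$ and $\xi\in\{\xi_-,\xi_+\}$. Let $A\in\mathA$ be a subset of $I$ such that $\xi+u_i-u_j\in[c,c+2h]$ for all $i\in A$. We show that
\begin{equation}\label{step2}
\sum_{i\in A}\{\Delta_i-\Gamma_j(\xi)\}\le\eta(A).
\end{equation}
For $i\in A$, (\ref{support}) and $v_i\le v_j$ give
\[
T(\xi+u_i-u_j)\ge T(\xi)+\kappa_S(u_i-u_j)\ge T(\xi)+u_i'-u_j'.
\]
Since $T$ is strictly increasing and $z_i'=T(z_i)$, we obtain the key implication
\begin{equation}\label{key}
e_i'\le T(\xi)-u_j'\quad\Longrightarrow\quad e_i\le\xi-u_j .
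\end{equation}
Let $N,M$ be the values of $N_\theta,M_\theta$ at $(A,\bbR\setminus L,(-\infty,\xi-u_j])$. Let $N',M'$ be the values of $N_{\theta'},M_{\theta'}$ at $(A,\bbR\setminus L',(-\infty,T(\xi)-u_j'])$. By (\ref{cut}) and (\ref{key}), $N'\le N$. Because $s_-\le c-u_i\le\xi-u_j\le s_++2h$ for $i\in A$,
\[
M=\sum_{i\in A}\{F_Q(\xi-u_j)-G_i\}\le k\omega_S .
\]
The measure of a set difference is at least the difference of the measures, so
\[
M'\ge\sum_{i\in A}\{F_{Q'}(T(\xi)-u_j')-G_i'\}.
\]
The left side of (\ref{step2}) is therefore at most
\[
M'-M\le(M'-N')+(N-M)\le2\{r\sqrt N+r^2+w(A)\}\le\eta(A).
\]

\underline{\it Step 3.} We may assume $k\ge1$. For $i\in I$ and $j\in J$, put $\xi_{ij}=\xi_-$ if $u_i\ge u_j$, and $\xi_{ij}=\xi_+$ otherwise. Since $|u_i-u_j|\le h$, we always have $\xi_{ij}+u_i-u_j\in[c,c+2h]$. Write
\[
k\{\Delta(I)-\Delta(J)\}=\sum_{j\in J}\sum_{i\in I}\{\Delta_i-\Gamma_j(\xi_{ij})\}+\sum_{i\in I}\sum_{j\in J}\{\Gamma_j(\xi_{ij})-\Delta_j\}.
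\]
For fixed $j$, the half-set $\{i:u_i\ge u_j\}$ splits $I$ into two members of $\mathA$, on each of which $\xi_{ij}$ is constant. By (\ref{step2}), the first inner sum is at most $4r\sqrt{k\omega_S}+14r^2+3w(I)$. For fixed $i$, we split $J$ in the same way, and (\ref{step1}) bounds the second inner sum by $4r\sqrt{k\omega_S}+14r^2+3w(J)$. Dividing by $k$ completes the proof.
\end{proof}

\subsection{Proof of Parts (a) and (b)}

By symmetry between $\theta$ and $\theta'$, Part (a) only requires an upper bound on $\Delta(B)$. Let $a=|B|$. If $\sqrt a\le r$, then $\Delta(B)\le a\le r\sqrt a$ and we are done. Otherwise let $m\ge0$ be the integer with
\[
2^m\le\sqrt a/r<2^{m+1},
\]
so that $m\le\frac12\log_2n$.

Order the labels by increasing $-u_i$, breaking ties by label, and denote this order by $\preceq$. Put
\[
\lambda_i=\frac12G_i+\frac1{2a}\#\{j\in B:j\preceq i\}\in[0,1].
\]
Both terms are nondecreasing in this order. For $0\le l\le m$, partition $[0,1]$ into $2^l$ dyadic intervals, with the partitions nested. A nonempty set of the form $\{i:\lambda_i\in U\}$, where $U$ is one of these intervals, is called a \emph{slab of level $l$}.

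A slab is an interval of the order $\preceq$, and hence an intersection of two half-sets. The intervals $V_S$ belonging to the slabs of one level have disjoint interiors. A slab of level $l<m$ is the union of one or two slabs of level $l+1$, its children. Let $a_S=|B\cap S|$. Since $\lambda_i$ varies by at most $2^{-l}$ on a slab $S$ of level $l$, and $2^l\le a$,
\begin{equation}\label{slab}
\max_{i\in S}G_i-\min_{i\in S}G_i\le2^{1-l},\qquad a_S\le2^{1-l}a+1\le3a\,2^{-l}.
\end{equation}

For each slab $S$ we choose a subset $B_S$ of size $a_S$. At level $m$, it consists of the labels in $S$ with the largest values of $u_i'$. At a level $l<m$, it consists of the labels in $S$ with the largest values of $u_i'-\kappa_Su_i$. Ties are broken by label, so $B_S=S\cap P_S$ for a half-set $P_S$. Let $B^{(l)}$ be the union of the sets $B_S$ of level $l$; it has $a$ elements. We pass from $B$ to $B^{(m)}$, and then to $B^{(m-1)},\ldots,B^{(0)}$.

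\underline{\it The finest level.} At level $m$, the set $B_S$ minimizes $\sum G_i'$ among the subsets of $S$ of size $a_S$. By (\ref{slab}),
\begin{equation}\label{fine}
\Delta(B)-\Delta(B^{(m)})\le2^{1-m}a\le4r\sqrt a .
\end{equation}

\underline{\it The intermediate levels.} Let $S$ have level $l<m$. The sets $B^{(l+1)}\cap S$ and $B_S$ both have $a_S$ elements. Hence
\begin{align*}
I_S&=(B^{(l+1)}\cap S)\setminus B_S=\bigcup_{S'}\,(S'\cap P_{S'}\cap P_S^c),\\
J_S&=B_S\setminus B^{(l+1)}=\bigcup_{S'}\,(S'\cap P_{S'}^c\cap P_S)
\end{align*}
have the same size, which is at most $a_S$; the unions are over the children $S'$ of $S$. Since $J_S\subset B_S$ and $I_S\subset S\setminus B_S$, these sets satisfy all the conditions of Lemma \ref{lem-exch}. The sets $I_S$ and $J_S$ of level $l$ are pairwise disjoint and have at most $2a$ elements in total. We sum over the at most $2^l$ slabs and use (\ref{slab}), the Cauchy--Schwarz inequality and Lemma \ref{lem-pack}:
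\begin{align}
\Delta(B^{(l+1)})-\Delta(B^{(l)})
&\le8r\sqrt{3a\,2^{-l}}\sum_S\sqrt{\omega_S}+28r^22^l+3\|w\|_2\sqrt{2a}\nonumber\\
&\le111\,r\sqrt a+28r^22^l+5\|w\|_2\sqrt a.\label{mid}
\end{align}

\underline{\it The coarsest level.} The set $B^{(0)}$ is a half-set. By (\ref{cut}),
\[
N_\theta(B^{(0)},L,\bbR)=N_{\theta'}(B^{(0)},L',\bbR)\le a .
\]
Applying (\ref{adm}) to both parameters and using $r\le\sqrt a$ gives
\begin{equation}\label{coarse}
\Delta(B^{(0)})\le4r\sqrt a+2\|w\|_2\sqrt a .
\end{equation}

We add (\ref{fine}), (\ref{coarse}) and the inequalities (\ref{mid}) for $l=0,\ldots,m-1$. Since $\sum_{l<m}r^22^l\le r\sqrt a$,
\[
\Delta(B)\le(116m+38)R\sqrt a\le100\,R\sqrt a\,\log_2n .
\]
This proves Part (a).

For Part (b), apply (a) to the labels of the $k$ largest positive values of $\Delta_i$. This shows that the $k$th largest positive value is at most $100R(\log_2n)/\sqrt k$. The same holds for $-\Delta_i$. Therefore
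\[
\sum_{i=1}^n\Delta_i^2\le2(100R\log_2n)^2(1+\log n),
\]
which completes the proof of Theorem \ref{thm-stab}. \qed

\section{Proofs of Theorem \ref{thm-oracle} and Corollary \ref{cor-ties}}

Choose a nonrandom $\theta$ with $\sum_id_i^2(\theta)\le nd_*^2+1$. By Lemma \ref{lem-conc} and (\ref{size}), with probability at least $1-e^{-t}$,
\[
\rho^2(\theta)\le C(nd_*^2+p\log n+t).
\]
By (\ref{est}), $\rho^2(\theta)+\rho^2(\widehat\theta)\le5\rho^2(\theta)$. Theorem \ref{thm-stab}(b) then gives
\[
\sup_y\sum_{i=1}^n\{\widehat G(y|x_i)-G_\theta(y|x_i)\}^2\le C(\log n)^3(nd_*^2+p\log n+t).
\]
Since $\{Y_i\le y\}=\{H(Y_i)\in L_H(y)\}$, we have $|G_\theta(y|x_i)-P(Y_i\le y)|\le d_i(\theta)$ for all $y$. Theorem \ref{thm-oracle} follows from the triangle inequality.

For Corollary \ref{cor-ties}, choose $H(y)\in g^{-1}(\{y\})$ for each $y$ in the range of $g$; this function is strictly increasing. Put $Z_i=x_i^T\beta+\epsilon_i$. The function $g$ equals $Y_i$ on the whole interval between $Z_i$ and $H(Y_i)$. Hence the events $\{H(Y_i)\le z\}$ and $\{Z_i\le z\}$ can differ only when $Y_i=g(z)$. Taking $Q$ to be the law of $\epsilon_i$ gives $d_i(\beta,H,Q)\le\tau$. \qed

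\section{Proofs of Theorem \ref{thm-random} and Corollary \ref{cor-beta}}

We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al.\ 2005, Theorem 5.1). Let $P_n$ be the empirical measure of the $X_i$, and suppose that a class of sets has at most $K$ traces on any $2n$ points. Put $\eta=(\log K+\log4+t)/n$. The inequality states that, with probability at least $1-e^{-t}$, every set $U$ in the class satisfies $P_X(U)-P_n(U)\le2\sqrt{\eta P_X(U)}$. This implies
\begin{equation}\label{vc}
P_X(U)\le2P_n(U)+4\eta .
\end{equation}
We apply it to intersections of three half-spaces, which may be open, closed or trivial. For this class we can take $K=(2n+1)^{3(p+1)}$.

Let $f,g:\bbR^p\to[0,1]$ be monotone functions of two linear forms. For $0<s\le1/2$, the sets
\[
U_l=\{(l-1)s<f\le ls,\ g<(l-2)s\},\qquad l=1,\ldots,\lceil1/s\rceil,
\]
are disjoint and belong to the class. Their union contains $\{f-g>2s\}$ and is contained in $\{f-g>s\}$. By (\ref{vc}),
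\[
P_X(f-g>2s)\le2P_n(f-g>s)+8\eta/s .
\]
Multiply by $8s$, integrate over $(0,1/2]$, and add the same bound with $f$ and $g$ interchanged. This gives
\[
\int(f-g)^2dP_X\le8\int(f-g)^2dP_n+64\eta
\]
simultaneously for all such $f$ and $g$. Part (a) follows by taking $f=\widehat G(y|\cdot)$ and $g=G_{\theta_0}(y|\cdot)$ and applying Theorem \ref{thm-oracle} conditionally on the covariates, with $d_*=0$.

For Part (b), write $G=G_{\theta_0}$. For almost all $(x_1,x_2)$ we have $F_0((x_1-x_2)^T\beta_0)=\int G(y|x_2)\,G(dy|x_1)$. The same identity holds for the estimates, since $\widehat H$ is an increasing bijection. By Fubini's theorem, the difference between the two expressions equals
\[
\int(\widehat G-G)(y|x_2)\,\widehat G(dy|x_1)+\int(G-\widehat G)(y-|x_1)\,G(dy|x_2).
\]
Apply Jensen's inequality to the square of the first term, and integrate over $x_2$ before $y$ and $x_1$. This shows that its $L_2(P_X\times P_X)$ norm is at most $\delta_n$. The bound $\delta_n$ passes to left limits in $y$, so the second term is handled in the same way. This proves Theorem \ref{thm-random}.

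For Corollary \ref{cor-beta}, put
\[
b_y=-\sigma^{-1}\int(x-x_0)G(y|x)\,d\nu(x),
\]
and define $\widehat b_y$ in the same way from $\widehat G$. By spherical symmetry and monotonicity, $b_y$ and $\widehat b_y$ are nonnegative multiples of $\beta_0$ and $\widehat\beta$, and $\gamma=\sup_y\|b_y\|_2$. If $\gamma=0$, then $G(y|\cdot)$ is $\nu$-almost everywhere constant for each rational $y$. The law of $x^T\beta_0+\epsilon$ would then be the same for $\nu$-almost all $x$, which is impossible because distinct translates of $Q$ differ. So $\gamma>0$. By the Cauchy--Schwarz inequality, $\|\widehat b_y-b_y\|_2\le\delta_n/\sqrt a$. When $b_y\ne0$, the distance between the two unit vectors is at most $2\|\widehat b_y-b_y\|_2/\|b_y\|_2$. Optimizing over $y$ gives the result. \qed

\section{Proof of Theorem \ref{thm-lower}}

For Part (a), let $\Pi$ be the orthogonal projection onto the column space of the design matrix. Give $u=(x_i^T\beta)_{i\le n}$ the prior $N(0,\Pi)$. The posterior of $u_i$ is normal with variance $\Pi_{ii}/2$, and $G(0|x_i)=1-\Phi(u_i)$, where $\Phi$ is the standard normal c.d.f. For a normal variable $W$, Stein's identity and the Cauchy--Schwarz inequality give ${\rm var}\,\Phi(W)\ge{\rm var}(W)\{E\Phi'(W)\}^2$. Applying this to the posterior and using Jensen's inequality, we get
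\[
E\,{\rm var}\{\Phi(u_i)|Y_1,\ldots,Y_n\}\ge\frac{\Pi_{ii}}2\{E\Phi'(u_i)\}^2=\frac{\Pi_{ii}}{4\pi(1+\Pi_{ii})}\ge\frac{\Pi_{ii}}{8\pi}.
\]
Since $\sum_i\Pi_{ii}=p$, the Bayes risk at $y=0$ is at least $p/(8\pi n)$.

For Part (b), we use Assouad's method (see Tsybakov 2009). Put $q=\lceil(n/k^2)^{1/3}\rceil$ and $b=1/(kq)$. Then
\[
\tfrac12(nk)^{-1/3}\le b\le(nk)^{-1/3},\qquad nb\ge\sqrt n/2\ge1 .
\]
For $l=1,\ldots,q$, let $\psi_l(s)$ be the distance from $s$ to $b\mathbb Z$ if $s\in((l-1)b,lb)+k^{-1}\mathbb Z$, and zero otherwise. For $\sigma\in\{0,1\}^q$, put $\psi_\sigma=\sum_l\sigma_l\psi_l$ and take the error c.d.f.
\[
F_\sigma(s)=s+s(1-s)\psi_\sigma(s),\qquad 0\le s\le1 .
\]
Since $0\le\psi_\sigma\le1/2$ and $|\psi_\sigma'|\le1$, its density lies in $[1/4,7/4]$.

For integers $j$ we have $P(Y_i\le j)=F_\sigma(j/k-x_i)$, and $\psi_\sigma$ has period $1/k$. Hence $Y_i$ has the law that it would have under the error density $1+\psi_\sigma(-x_i)(1-2s)$ on $[0,1]$. Changing $\sigma_l$ from 0 to 1 affects at most $k(nb+1)\le2nkb$ observations. For each of them, the Kullback--Leibler divergence of the new law from the old is at most the $\chi^2$ divergence, which is at most $b^2/12$. The total is at most $nkb^3/6\le1/6$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation.

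At $y=k$ the target is $1-x_i+x_i(1-x_i)\psi_\sigma(-x_i)$. The $\psi_l$ have disjoint supports, so the two-point bound can be applied separately for each $l$. The average risk over $\sigma$ is therefore at least
\[
\frac1{8n}\sum_{l=1}^q\sum_{i=1}^nx_i^2(1-x_i)^2\psi_l^2(-x_i)=\frac18\int_0^1s^2(1-s)^2\,{\rm dist}^2(s,b\mathbb Z)\,ds+O(b/n).
\]
The distance is at least $b/4$ on a subset of $[1/8,7/8]$ of measure at least $1/4$. Also $b/n\le2b^2/\sqrt n$. For $n\ge C$ the last display is thus at least $c_0b^2$, which proves (b). \qed

\section{Proof of Proposition \ref{prop-iso}}

We use the classical limit theorem for isotonic regression (Brunk 1970; Wright 1981). Suppose that the data are i.i.d.\ with bounded responses and a uniform design, and that the conditional variance and the derivative of the regression function are continuous and positive. Then the error at a fixed interior point, multiplied by $n^{1/3}$, has a nondegenerate limit law.

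Write $\widehat F^{\rm iso}=\widehat F^{\rm iso}_1$, and suppose that $D=o_p(n^{-1/3})$. The law of $X_1-X_2$ has density $1/4$ on $[2,3]$, so
\begin{equation}\label{contra}
\int_2^3E\min\{1,\ n^{1/3}|\widehat F^{\rm iso}(s)-F_0(s)|\}\,ds\to0 .
\end{equation}
By monotonicity, $\widehat F^{\rm iso}$ is then consistent at every point of $(2,3)$. Fix $s\in(2,3)$. With probability tending to one, the fit increases between two observed differences in $(2,s)$. To the right of such an increase, it agrees with the isotonic fit computed from the differences in $[2,3]$ alone.

These differences arise only from pairs with $X_i\in[2,3]$ and $X_j=0$. The restricted fit is therefore the isotonic regression of $\mathbb F(Y_i-)$ on $X_i\in[2,3]$, where $\mathbb F$ is the empirical c.d.f.\ of the responses with $X_j=0$. We have $\|\mathbb F-\Phi\|_\infty=O_p(n^{-1/2})$, and isotonic regression is a contraction in the supremum norm. So the restricted fit is within $O_p(n^{-1/2})$ of the isotonic regression of $\Phi(Y_i)$ on $X_i$, whose regression function is $E\Phi(s+\epsilon)=F_0(s)$. By the limit theorem above, $n^{1/3}\{\widehat F^{\rm iso}(s)-F_0(s)\}$ has a nondegenerate limit for every $s\in(2,3)$. By Fatou's lemma, this contradicts (\ref{contra}). \qed

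\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. {\it Bernoulli} 25, 3276--3310.
\item Balabdaoui, F., Henzi, A. and Looser, L. (2024). Estimation and convergence rates in the distributional single index model. arXiv:2310.13973.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.} 9, 323--375.
\item Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it J. Roy. Statist. Soc. B} 26, 211--252.
\item Brunk, H. D. (1970). Estimation of isotonic regression. In {\it Nonparametric Techniques in Statistical Inference}. Cambridge University Press.
\item Chen, S. (2002). Rank estimation of transformation models. {\it Econometrica} 70, 1683--1697.
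\item Chiappori, P.-A., Komunjer, I. and Kristensen, D. (2015). Nonparametric identification and estimation of transformation models. {\it J. Econometrics} 188, 22--39.
\item Colling, B. and Van Keilegom, I. (2019). Estimation of fully nonparametric transformation models. {\it Bernoulli} 25, 3762--3795.
\item Cox, D. R. (1972). Regression models and life-tables. {\it J. Roy. Statist. Soc. B} 34, 187--220.
\item Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. {\it Ann. Statist.} 29, 1--65.
\item Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. {\it J. Econometrics} 214, 379--412.
\item Han, A. K. (1987). Non-parametric analysis of a generalized regression model. {\it J. Econometrics} 35, 303--316.
\item Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.
\item Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. {\it Econometrica} 64, 103--137.
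\item Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Ann. Statist.} 36, 686--718.
\item Manski, C. F. (1983). Closest empirical distribution estimation. {\it Econometrica} 51, 305--319.
\item Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. {\it Econometrica} 61, 123--137.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. {\it Ann. Statist.} 9, 443--448.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} 13, 768--774.
\item Ye, J. and Duan, N. (1997). Nonparametric $n^{-1/2}$-consistent estimation for the general transformation models. {\it Ann. Statist.} 25, 2682--2717.
\item Yu, T., Li, P., Chen, B., Yuan, A. and Qin, J. (2021). Maximum pairwise-rank-likelihood-based inference for the semiparametric transformation model. arXiv:2103.13435.
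\end{list}
}

\end{document}
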